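\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Sharp Excess Error of Optimal Sampling Points\\ in Reproducing Kernel Hilbert Spaces}
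\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some accuracy is lost when the best $n$-dimensional subspace of a reproducing kernel Hilbert space is replaced by the span of the kernel at $m\ge n$ sampling points. We determine the worst-case loss when the power function is measured in $L^p$. As $m/n\to\infty$, the relative excess error of optimal points is $(\Gamma(pn/2m)+o(1))\,n/m$, uniformly in $n$ and in $1\le p\le\infty$. Here $\Gamma(\lambda)=1/2$ for $\lambda\le1$ and $\Gamma(\lambda)=1-(1+\ln\lambda)/(2\lambda)$ for $\lambda\ge1$, so there is a transition at $p=2m/n$. For all $m\ge n$ and $p\ge2$, we bound the ratio of the two errors by $((m+1)/(m+1-n))^{1-1/p}$. This is exact for $m=n$ and optimal within a factor $3$ otherwise. We also remove the square root from the subspace distance bound of Wang and Zhang and extend that bound to $2\le p<\infty$.

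\smallskip
\noindent{\bf Keywords:} sampling points, reproducing kernels, power function, volume sampling, the Karhunen-Lo\`eve transform
\end{abstract}

\section{Introduction}

A function that is costly to evaluate has to be recovered from a small number of its values, and the result depends on where these values are taken. In a reproducing kernel Hilbert space (RKHS) with kernel $K$, this dependence is geometric. The best recovery method is minimal norm interpolation. Its worst error at $x$, called the power function, is the distance from $K(x,\cdot)$ to the span of the kernel at the sampling points. Choosing points thus means choosing a subspace of a restricted form, and one would like to know the price of the restriction.

Wang and Zhang \cite{WZ} proposed to minimize the $L^p$ norm of the power function. They then specialized to $p=2$, where the best unrestricted subspace is given by the Karhunen-Lo\`eve transform. Their main theorem bounds the excess error of a point set by a multiple of the distance between its kernel space and this subspace. The theorem does not say how small the excess can be made, and it does not cover other values of $p$.

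Let $\Lambda_p(m,n)$ be the largest possible ratio between the error of the best $m$ points and the error of the best $n$-dimensional subspace, and put $R:=(m+1)/(m+1-n)$. Two exponents are well understood. For $p=2$, the volume sampling of Deshpande, Rademacher, Vempala and Wang \cite{DRVW} was shown by Guruswami and Sinop \cite{GS} to give the factor $R^{1/2}$, which is optimal up to lower order terms; see \cite{BBC,KNU} for continuous versions. For $p=\infty$, Neumayer and Ullrich \cite{NU} recently proved that $\Lambda_\infty(m,n)=R$, extending the case $m=n$ in \cite{BCDDPW}. For general $p$, Deshpande and Varadarajan \cite{DV} obtained the factor $n+1$ when $m=n$. The best bound we know for $2<p<\infty$ is $\Lambda_p(m,n)\le R$, which follows from \cite{NU} by rescaling.

For large $m/n$ the relative excess is therefore about $n/(2m)$ at $p=2$ and about $n/m$ at $p=\infty$. Our main result, Theorem \ref{main}, gives its leading term for every $p$. The excess keeps its $L^2$ value up to $p=2m/n$ and then rises along an explicit curve. In particular, an error within a factor $1+\eps$ of the optimum costs $(1+o(1))n/(2\eps)$ points in the worst case whenever $p\le1/\eps$, and this range of $p$ is asymptotically the largest possible.

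With few additional points the picture is different. We prove in Theorem \ref{volume} that $\Lambda_p(m,n)\le R^{1-1/p}$ for all $m\ge n$ and $p\ge2$. This contains the bounds of \cite{GS} and \cite{NU} as its endpoints. It is an equality for $m=n$ and is never off by more than a factor $3$. We do not determine the exact constant for a fixed ratio $m/n>1$, nor its order when $p<2$ and $m/n$ is close to $1$.

The problem is formulated in Section 2, where two examples supply all the lower bounds. Section 3 treats optimal subspaces in $L^p$ and sharpens the theorem of Wang and Zhang for an arbitrary point set. The bound valid for all $m\ge n$ is proved in Section 4 and the sharp excess error in Section 5. The proof of the key lemma occupies the appendix.

\section{Formulation}

Let $(\Omega,\mu)$ be a finite measure space, $\cH$ a separable Hilbert space, $1\le p\le\infty$ and $F\in L^p_\mu(\Omega;\cH)$. Then $K(x,x'):=(F(x),F(x'))$ is a reproducing kernel. The setting of \cite{WZ} is that of a continuous kernel on a compact metric space, with $\cH=\cH_K$ and $F(x)=K(x,\cdot)$. Complexification preserves the distances below, so we may use complex scalars in upper bounds.

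For a closed subspace $V$ with orthogonal projection $P_V$, set
$$
\phi_V(x):=\dist(F(x),V),\qquad \cE_p(V):=\|\phi_V\|_{L^p_\mu(\Omega)}.
$$
For sampling points $\cX=(x_1,\dots,x_m)\in\Omega^m$, with repetitions allowed, write
$$
\cS_\cX:=\spn\{F(x_j):1\le j\le m\},\qquad \phi_\cX:=\phi_{\cS_\cX},\qquad K[\cX]:=[K(x_j,x_k):1\le j,k\le m].
$$
The number $\cE_p(\cS_\cX)$ dominates the $L^p$ error of minimal norm interpolation on the unit ball of $\cH_K$, see \cite[Corollary 2.2]{WZ}.

Let $\cS_T$ be the span of the first $n$ Karhunen-Lo\`eve eigenfunctions $e_1,\dots,e_n$. Put $K_\Omega:=\int_\Omega K(x,x)d\mu(x)$ and $\dist(W,V):=\|P_W-P_V\|$. When $m=n$ and $\mathbf E:=[e_k(x_j)]$ is nonsingular, Lemma 4.2 and Theorem 4.3 of \cite{WZ} state that
\begin{equation}\label{WZbound}
\cE_2^2(\cS_\cX)-\cE_2^2(\cS_T)\le 2K_\Omega\dist(\cS_\cX,\cS_T)
=2K_\Omega\sqrt{1-\frac1{\lambda_{\max}(K[\cX]^T(\mathbf E\mathbf E^*)^{-1})}}.
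\end{equation}

For $m\ge n\ge1$, we define $\Lambda_p(m,n)$ to be the least constant such that
$$
\inf_{\cX\in\Omega^m}\cE_p(\cS_\cX)\le\Lambda_p(m,n)\,\cE_p(V)
$$
for all $\Omega,\mu,F$ and all $V$ of dimension at most $n$. Call a triple $(\mu,F,V)$ {\it normalized} if $\mu$ is a probability measure, $F$ is bounded, $\dim V\le n$ and $\phi_V\le1$ everywhere.

\begin{lemma}\label{normal}
The constant $\Lambda_p(m,n)$ is the supremum of $\inf_{\cX\in\Omega^m}\cE_p(\cS_\cX)$ over all normalized triples. In particular, it is nondecreasing in $p$.
\end{lemma}
\begin{proof}
The supremum is clearly at most $\Lambda_p(m,n)$. Conversely, let a triple be given. For $p<\infty$, put $w:=\phi_V+\eps(1+\|F\|)$, and replace $F$ by $F/w$ and $d\mu$ by $w^pd\mu/\|w\|_p^p$. The new triple is normalized. The spaces $\cS_\cX$ are unchanged and their errors are divided by $\|w\|_p$, which tends to $\cE_p(V)$ as $\eps\to0$. For $p=\infty$, discard a null set, scale $\mu$, and divide $F$ by $\cE_\infty(V)+\eps$.
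\end{proof}

The next two examples are built from simplices, as are the usual ones for $p=2$ in \cite{DRVW,GS}. Their kernels are strictly positive definite on finite sets. The lower bounds therefore hold already under the assumptions of \cite{WZ}.

\begin{example}\label{ex1}
Put $k:=m+1-n$ and $J:=2k-1$, and write $n=d_1+\dots+d_J$ with $d_i\ge\lfloor n/J\rfloor$. Let $\Omega$ consist of $J$ blocks, the $i$-th having $d_i+1$ points of mass $1/(J(d_i+1))$. On this block set $F(x):=e_i+Mw_x$. Here the $w_x$ are the unit vertices of a centered regular simplex in $\bR^{d_i}$ (with $w_x=0$ if $d_i=0$), and $e_i$ is a unit vector orthogonal to them. Different blocks use orthogonal spaces. For the span $V$ of all $w_x$ we have $\dim V=n$ and $\phi_V\equiv1$.

The vector $e_i+d_iw_x/M$ has inner product $d_i+1$ with $F(x)$ and is orthogonal to all other $F(x')$. Hence $\phi_\cX(x)\ge (d_i+1)/(1+d_i/M)$ for $x\notin\cX$. Since $\Omega$ has $m+k$ points, at least $k$ are not sampled. Letting $M\to\infty$ gives
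$$
\Lambda_p(m,n)\ge (k/J)^{1/p}d^{1-1/p},\qquad d:=\lfloor n/J\rfloor+1.
$$
As $k/J\ge1/2$ and $R=1+n/k\le3d$, we obtain
\begin{equation}\label{lower1}
\Lambda_p(m,n)\ge\tfrac13R^{1-1/p},\qquad \Lambda_p(n,n)\ge(n+1)^{1-1/p}.
\end{equation}
\end{example}

\begin{example}\label{ex2}
We now exchange the roles of the two components. Take $n$ orthogonal blocks of $N>m/n$ points each, with the uniform probability measure. Set $F(x):=Me_i+w_x$, where the $w_x$ are the unit vertices of a centered regular simplex in $\bR^{N-1}$. For $V:=\spn\{e_1,\dots,e_n\}$ we again have $\phi_V\equiv1$.

The kernel matrix of a block is $\beta I+c\mathbf 1\mathbf 1^T$, with $\beta:=N/(N-1)$ and $c:=M^2-1/(N-1)>0$. If $l$ points of a block are sampled, then $\phi_\cX^2=\beta(1+1/(l+\beta/c))$ at each of its other points. The function
$$
l\mapsto(1-l/N)\bigl(1+1/(l+\beta/c)\bigr)^{p/2}
$$
is convex and decreasing on $[0,N]$, being a product of two nonnegative functions of this kind. The mean of $l$ over the blocks is at most $m/n$. Jensen's inequality and the limit $M\to\infty$ yield
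\begin{equation}\label{lower2}
\Lambda_p(m,n)\ge\Bigl(1-\frac m{nN}\Bigr)^{1/p}\Bigl(\frac N{N-1}\Bigr)^{1/2}\Bigl(1+\frac nm\Bigr)^{1/2}.
\end{equation}
By Lemma \ref{normal}, this holds for $p=\infty$ too.
\end{example}

\section{Karhunen-Lo\`eve subspaces in $L^p$}

We show in this section that an optimal subspace exists, and that the excess error of any other subspace is quadratic in their distance. For $p=2$, quadratic bounds of this type are familiar from the Rayleigh-Ritz method \cite{KA}. We shall use the inequality
\begin{equation}\label{smooth}
\|f+g\|_p^2+\|f-g\|_p^2\le2\|f\|_p^2+2(p-1)\|g\|_p^2,\qquad 2\le p<\infty,
\end{equation}
see \cite{BCL}. It is valid for $\cH$-valued functions, because Gaussian variables embed $\cH$ isometrically, as a real space, into a scalar $L^p$ space.

\begin{thm}\label{quadratic}
Let $2\le p<\infty$. Among the subspaces of dimension at most $n$ there is a minimizer of $\cE_p$. For any such minimizer $V$ and any closed subspace $W$,
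$$
\cE_p^2(W)-\cE_p^2(V)\le(p-1)\|F\|_p^2\,\|(I-P_W)P_V\|^2\le(p-1)\|F\|_p^2\dist^2(W,V).
$$
\end{thm}
\begin{proof}
Take orthonormal bases of a minimizing sequence $V_k$, padded with zeros, and pass to weak limits $e_1,\dots,e_n$ along a subsequence. The operator $\Pi:=\sum_i(\cdot,e_i)e_i$ satisfies $(P_{V_k}f,f)\to(\Pi f,f)$ for all $f\in\cH$. Thus $0\preceq\Pi\preceq I$, and so $\Pi\preceq P_V$ for $V:=\spn\{e_i\}$. By Fatou's lemma, $V$ is a minimizer.

Now let $V$ be any minimizer, and put $u:=(I-P_V)F$ and $h:=(I-P_W)P_VF$. For real $t$, the function $F-(u+th)$ takes values in the image of $V$ under $I-t(I-P_W)$. This space has dimension at most $n$, so $\|u+th\|_p\ge\|u\|_p$. By (\ref{smooth}), the function $\zeta(t):=\|u+th\|_p^2-(p-1)t^2\|h\|_p^2$ is concave. For $t>0$ it follows that
$$
\zeta(1)-\zeta(0)\le\frac{\zeta(0)-\zeta(-t)}t\le(p-1)t\|h\|_p^2,
$$
whence $\zeta(1)\le\zeta(0)$. Since $u+h=F-P_WP_VF$, we get
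$$
\cE_p^2(W)\le\|u+h\|_p^2\le\cE_p^2(V)+(p-1)\|h\|_p^2.
$$
It remains to note that $(I-P_W)P_V=(P_V-P_W)P_V$.
\end{proof}

Taking $p=2$ and $W=\cS_\cX$ improves (\ref{WZbound}), for every point set, to
$$
\cE_2^2(\cS_\cX)-\cE_2^2(\cS_T)\le K_\Omega\Bigl(1-\frac1{\lambda_{\max}(K[\cX]^T(\mathbf E\mathbf E^*)^{-1})}\Bigr).
$$
To learn what the best points achieve, we next replace the subspace distance by volumes.

\section{Subspace approximation by volume sampling}

Sampling by the $p$-th power of a volume was introduced in \cite{DV}. Dan, Wang, Zhang, Zhou and Ravikumar \cite{DWZZR} combined such weights with the Riesz-Thorin theorem to select exactly $n$ columns in the entrywise $\ell^p$ norm of a matrix. We borrow their use of interpolation and apply it to an operator that detects oversampling.

Let $\bigwedge^k\cH$ be the $k$-th exterior power, in which $\|a_1\wedge\dots\wedge a_k\|^2$ is the Gram determinant. Put $F_k(x_1,\dots,x_k):=F(x_1)\wedge\dots\wedge F(x_k)$ and $F_0:=1$. Then
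\begin{equation}\label{height}
\|F_k(\cX)\|^2=\det K[\cX],\qquad \|F_{k+1}(x,\cX)\|=\phi_\cX(x)\|F_k(\cX)\|.
\end{equation}
Fix $V$ with $\dim V\le n$, and define $\cN$ on $\bigwedge^{m+1}\cH$ by
$$
\cN(a_0\wedge\dots\wedge a_m):=\sum_{i=0}^m a_0\wedge\dots\wedge(I-P_V)a_i\wedge\dots\wedge a_m.
$$
In an orthonormal basis adapted to $V\oplus V^\perp$, this operator counts the factors that lie in $V^\perp$. Hence $\cN\succeq(m+1-n)I$. For $u:\Omega\to V^\perp$ and $\Xi:\Omega^m\to\bigwedge^m\cH$, set
$$
\cT(u,\Xi):=(m+1)\,\cN^{-1}\Alt\bigl[u(x_0)\wedge\Xi(x_1,\dots,x_m)\bigr],
$$
where $\Alt$ is the signed average over all permutations of the $m+1$ variables. Since $F_m$ is alternating,
\begin{equation}\label{identity}
\cT((I-P_V)F,F_m)=F_{m+1}.
\end{equation}

\begin{lemma}\label{bilinear}
For $2\le p\le\infty$, it holds that $\|\cT(u,\Xi)\|_p\le R^{1-1/p}\|u\|_p\|\Xi\|_p$.
\end{lemma}
\begin{proof}
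For $p=\infty$, this follows from $\|a\wedge\xi\|\le\|a\|\|\xi\|$ and the lower bound on $\cN$. It holds with true suprema as well as essential ones.

The case $p=2$ is a variant of Yang's bound for pairs of fermions \cite{Yang}. First, if $G$ is an alternating function of $m+1$ variables and $\chi$ is a unit vector in $L^2_\mu(\Omega)$, then
\begin{equation}\label{pauli}
\Bigl\|\int_\Omega\overline{\chi(x_0)}\,G(x_0,\cdot)\,d\mu(x_0)\Bigr\|_2^2\le\frac{\|G\|_2^2}{m+1}.
\end{equation}
Indeed, let $\Pi_i$ project onto $\chi$ in the $i$-th variable. As $G$ is alternating, $\Pi_i\Pi_kG=0$ for $i\ne k$. The $m+1$ vectors $\Pi_iG$ are thus orthogonal and of equal norm, and Bessel's inequality gives (\ref{pauli}).

Write the Karhunen-Lo\`eve expansion $u(x)=\sum_j\sigma_j\chi_j(x)e_j$, with $\sigma_j\ge0$ and orthonormal systems $\chi_j\in L^2_\mu(\Omega)$, $e_j\in V^\perp$. Let $\iota_j$ be the adjoint of $\xi\mapsto e_j\wedge\xi$. The operator $\iota_j^*\iota_j$ counts the factor $e_j$, so $\sum_j\iota_j^*\iota_j\preceq\cN$. Given a test function $\Theta$, put $G:=\cN^{-1}\Alt\Theta$. Applying (\ref{pauli}) to each $\iota_jG$, we get
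\begin{align*}
|(\cT(u,\Xi),\Theta)|
&=(m+1)\Bigl|\sum_j\sigma_j\Bigl(\Xi,\int_\Omega\overline{\chi_j(x_0)}\,\iota_jG(x_0,\cdot)\,d\mu(x_0)\Bigr)\Bigr|\\
&\le\sqrt{m+1}\,\|\Xi\|_2\sum_j\sigma_j\|\iota_jG\|_2
\le\sqrt{m+1}\,\|\Xi\|_2\|u\|_2(\cN G,G)^{1/2}.
\end{align*}
Since $(\cN G,G)\le\|\Theta\|_2^2/(m+1-n)$, the case $p=2$ follows.

Let $2<p<\infty$, with conjugate exponent $p'$, and let $u,\Xi,\Theta$ be simple functions with $\|u\|_p=\|\Xi\|_p=\|\Theta\|_{p'}=1$. With pointwise norms, the function
$$
z\mapsto\int_{\Omega^{m+1}}\bigl(\cT(\|u\|^{pz/2-1}u,\|\Xi\|^{pz/2-1}\Xi),\Theta\bigr)\|\Theta\|^{p'(1-z/2)-1}d\mu^{m+1}
$$
is analytic and bounded in the strip $0\le\re z\le1$. Its modulus is at most $R$ on the left edge and at most $R^{1/2}$ on the right edge. The three lines theorem at $z=2/p$, duality and density finish the proof.
\end{proof}

\begin{thm}\label{volume}
For $m\ge n\ge1$ and $1\le p\le\infty$,
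\begin{equation}\label{upper}
\Lambda_p(m,n)\le\Bigl(\frac{m+1}{m+1-n}\Bigr)^{\max\{1/2,\,1-1/p\}}.
\end{equation}
For $p\ge2$, the left side is at least one third of the right side, and equality holds when $m=n$. Moreover, for $2\le p<\infty$ and $\dim V\le n$,
\begin{equation}\label{mean}
\int_{\Omega^m}\cE_p^p(\cS_\cX)(\det K[\cX])^{p/2}d\mu^m\le R^{p-1}\cE_p^p(V)\int_{\Omega^m}(\det K[\cX])^{p/2}d\mu^m.
\end{equation}
\end{thm}
\begin{proof}
For $p\ge2$, Lemma \ref{bilinear} and (\ref{identity}) give $\|F_{m+1}\|_p\le R^{1-1/p}\cE_p(V)\|F_m\|_p$. For finite $p$, this is (\ref{mean}) by (\ref{height}), and it produces the required points if $\|F_m\|_p>0$. Otherwise, take the largest $k<m$ with $\|F_k\|_p>0$. Then (\ref{height}) gives $k$ points with zero error.

For $p=\infty$ we may assume that $F$ is bounded. As in \cite{NU}, let $\|F_m(\cX)\|$ approach its supremum. This yields
\begin{equation}\label{uniform}
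\inf_{\cX\in\Omega^m}\sup_{x\in\Omega}\phi_\cX(x)\le R\sup_{x\in\Omega}\phi_V(x),
\end{equation}
the left side being zero if $F_m\equiv0$. The case $p<2$ follows from Lemma \ref{normal}, and the lower bounds are (\ref{lower1}).
\end{proof}

Thus points drawn with density proportional to $(\det K[\cX])^{p/2}$ meet the bound in the mean, for all $n\le m$ at once. No eigenfunctions are needed to evaluate this density.

\section{The sharp excess error}

For $2<p<\infty$ and large $m/n$, Theorem \ref{volume} bounds the relative excess by about $(1-1/p)n/m$. We now show that the true value is the smaller one given by Example \ref{ex2}. Throughout, $\theta:=n/m$ and $r:=p/2$. Define
$$
\psi(t):=\begin{cases}e^{-t},&0\le t\le1,\\ te^{1-2t},&t\ge1.\end{cases}
$$
This function is continuously differentiable, decreasing and convex.

We begin with a regularized problem. Let $(\Omega,\mu)$ be a probability space and $U$ a measurable positive semidefinite kernel on it. Let $v$ be a measurable map from $\Omega$ to row vectors in $\bC^n$, and put $h(x,x'):=v(x)v(x')^*$. For some $L\ge1$, assume that
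\begin{equation}\label{regular}
U(x,x)\le1-\frac1L,\qquad h\preceq LU,\qquad \|v(x)\|^2\le L\theta,\qquad \int_\Omega v^*v\,d\mu\preceq\frac Lm I.
\end{equation}
For a tuple $\cX$, let $g[\cX]$ be $U[\cX]$ with its diagonal entries replaced by $1$. Set
$$
G[\cX]:=g[\cX]+h[\cX],\qquad s(\cX,x):=\frac{\det G[\cX,x]}{\det G[\cX]},\qquad Z_k:=\int_{\Omega^k}(\det G[\cX])^rd\mu^k.
$$
By averaging, some $\cX\in\Omega^m$ satisfies $\int_\Omega s(\cX,x)^rd\mu(x)\le Z_{m+1}/Z_m$.

\begin{lemma}\label{key}
Fix $L\ge1$ and $0<\lambda<\infty$. Along any sequence of problems satisfying (\ref{regular}) with $\theta\to0$ and $r\theta\to\lambda$,
$$
\liminf Z_m/Z_{m+1}\ge\psi(\lambda).
$$
\end{lemma}

The proof is given in the appendix. A general problem can be brought to this form by spending a small fraction of the points.

\begin{lemma}\label{reduction}
If $\theta\to0$ and $r\theta\to\lambda\in(0,\infty)$, then $\limsup\Lambda_p(m,n)^p\le1/\psi(\lambda)$.
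\end{lemma}
\begin{proof}
Fix $0<\eps<1/4$, and put $l:=\lfloor\eps m\rfloor$ and $\Delta:=3\theta/\eps$. For small $\theta$ we have $l\ge n$ and $((l+1)/(l+1-n))^2<1+\Delta$. We modify a normalized triple in four steps.

First, (\ref{uniform}) provides $l$ points $\cX_1$ with $\phi_{\cX_1}^2\le1+\Delta$. We keep these points, and replace $F$ and $V$ by their images under $I-P_{\cS_{\cX_1}}$. Now $\|F\|^2\le1+\Delta$, and still $\phi_V\le1$.

Second, apply (\ref{uniform}) on the set where $\phi_V^2\le1/(1+\Delta)$. Another $l$ points make the error at most $1$ there. Our final bound for $\int\phi_\cX^pd\mu$ will exceed $1$, so it suffices to treat the complement of this set, with $\mu$ conditioned on it. We may therefore assume that $\|P_VF\|^2\le2\Delta=6\theta/\eps$.

Third, the Karhunen-Lo\`eve operator $f\mapsto\int(f,P_VF)P_VF\,d\mu$ has trace at most $6\theta/\eps$. Let $V_1\subseteq V$ be spanned by its eigenvectors with eigenvalue above $6/(\eps^3m)$, so that $\dim V_1\le\eps^2n$. We replace $F$ by $(I-P_{V_1})F$ and $V$ by $V\ominus V_1$. In terms of the previous $F$, the error of a set $\cX$ is now $\cE_p(\cS_\cX+V_1)$. Once $\cX$ is chosen, we apply Theorem \ref{volume} in the orthogonal complement of $\cS_\cX$ to trade $V_1$ for $l$ further points. This multiplies the $p$-th power of the error by at most $(1-\eps\theta)^{-p}$, which tends to $e^{2\eps\lambda}$.

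Fourth, put $\alpha:=1+\eps^2+6\eps\theta$. Let $v(x)$ be the row of coordinates of $\sqrt{(1-\eps^2)/\alpha}\,P_VF(x)$ in an orthonormal basis of $V$, padded with zeros. With $u:=(I-P_V)F$, define
$$
U(x,x'):=\alpha^{-1}\bigl[(u(x),u(x'))+\eps^2(P_VF(x),P_VF(x'))\bigr].
$$
Then $K=\alpha(U+h)$ and $U(x,x)\le1-\eps^2/\alpha$. Conditions (\ref{regular}) hold with $L=6/\eps^3$ and with $m-3l$ in place of $m$. Moreover, $\alpha G[\cX,x]\succeq K[\cX,x]+\eps^2I$. Minimizing both quadratic forms over vectors whose last coordinate is $1$ gives $\alpha s(\cX,x)\ge\phi_\cX^2(x)+\eps^2$. Since $s=s(\cX,x)\le1+6\theta/\eps$,
$$
\phi_\cX^2(x)\le(1+6\eps\theta)s+\eps^2(s-1)\le(1+12\eps\theta)s.
$$
We apply Lemma \ref{key} with the remaining $m-3l$ points. Together with Lemma \ref{normal}, this gives
$$
\limsup\Lambda_p(m,n)^p\le\frac{e^{14\eps\lambda}}{\psi(\lambda/(1-3\eps))}.
$$
Letting $\eps\to0$ completes the proof.
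\end{proof}

Lemma \ref{reduction} and Example \ref{ex2} lead to our main result.

\begin{thm}\label{main}
As $m/n\to\infty$, uniformly in $n\ge1$ and $1\le p\le\infty$,
$$
\Lambda_p(m,n)=1+\frac nm\Bigl(\Gamma\Bigl(\frac{pn}{2m}\Bigr)+o(1)\Bigr),\qquad
\Gamma(\lambda):=\begin{cases}\dfrac12,&0\le\lambda\le1,\\[2mm] 1-\dfrac{1+\ln\lambda}{2\lambda},&1\le\lambda<\infty,\end{cases}
$$
where $\Gamma(\infty):=1$.
\end{thm}
\begin{proof}
For $0<\tau<1$, take $N:=\lceil1/(\theta\tau)\rceil$ in (\ref{lower2}). Then $\theta\tau-\theta^2\le1/N\le\theta\tau$, and so
$$
\frac{\ln\Lambda_p(m,n)}\theta\ge\frac12\Bigl(1+\tau+\frac{\ln(1-\tau)}{r\theta}\Bigr)-\theta.
$$
The supremum of the right side over $\tau$ is $\Gamma(r\theta)-\theta$.

For the upper bound, note that $\Gamma$ is continuous on $[0,\infty]$. It thus suffices to prove that $\limsup\theta^{-1}\ln\Lambda_p(m,n)\le\Gamma(\lambda)$ along every sequence with $\theta\to0$ and $r\theta\to\lambda\in[0,\infty]$. For $\lambda=\infty$, this follows from $\Lambda_p(m,n)\le R$. Otherwise, take $\lambda'>\lambda$. By monotonicity in $p$ and Lemma \ref{reduction} with the exponent $2\lambda'/\theta$, the upper limit is at most $-\ln\psi(\lambda')/(2\lambda')=\Gamma(\lambda')$. Now let $\lambda'$ decrease to $\lambda$.
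\end{proof}

\begin{cor}
Let $m_p(n,\eps)$ be the least $m\ge n$ with $\Lambda_p(m,n)\le1+\eps$. Let $\eps\to0$, where $n$ and $p$ may depend on $\eps$. Then $\eps\,m_p(n,\eps)/n$ tends to $1/2$ if and only if $\limsup p\eps\le1$. It tends to $1$ if $p\eps\to\infty$.
\end{cor}
\begin{proof}
Write $m=m_p(n,\eps)$. By (\ref{upper}), and by (\ref{lower2}) with $N\to\infty$, the ratio $c:=\eps m/n$ lies between $1/2-o(1)$ and $1+o(1)$. Theorem \ref{main}, applied at $m$ and $m-1$, gives $c=\Gamma(p\eps/(2c))+o(1)$. Both claims follow from the form of $\Gamma$.
\end{proof}

\section{Appendix: proof of Lemma \ref{key}}

We draw $m+1$ points with density proportional to $(\det G)^r$. A trace inequality bounds the leave-one-out errors in terms of a correlation between two of the points. Positive definiteness then bounds this correlation by the mass of the set on which the error is already negligible. The second step resembles Ginibre's lower bound for fluctuations in a classical gas \cite{Ginibre}.

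Fix $0<\eta<1$. Below, $C$ denotes constants that depend only on $L,\lambda,\eta$, and $\theta$ is small. No constant depends on $n$.

\medskip\noindent{\bf Step 1: the distribution.}
By (\ref{regular}), for every tuple,
\begin{equation}\label{order}
L^{-1}I\preceq g\preceq G\preceq(L+1)g,\qquad 1\le G_{jj}\le1+L\theta\le2.
\end{equation}
Put $b(\cX,x):=s(\cX,x)^r\le C$ and $q:=Z_m/Z_{m+1}$. As $\psi\le1$, we may assume that $q\le1$. Let $\bP_k$ be the probability measure with density $(\det G)^r/Z_k$ on $\Omega^k$. It is invariant under permutations, and
\begin{equation}\label{change}
d\bP_{m+1}(x,\cX)=q\,b(\cX,x)\,d\mu(x)\,d\bP_m(\cX).
\end{equation}
Write $\bE$ for expectation over $\cY=(x_0,\dots,x_m)$ with law $\bP_{m+1}$. Set
$$
\cX:=(x_1,\dots,x_m),\quad \cX':=(x_2,\dots,x_m),\quad A:=g[\cY]^{-1},\quad B:=G[\cY]^{-1},\quad y_j:=-r\ln B_{jj}.
$$
Then $e^{y_0}=b(\cX,x_0)$, $-r\ln L\le y_0\le C$ and $\bE e^{-y_0}=q\le1$. Hence $\bE y_0^2\le C$ and, by Jensen's inequality, $\bE B_{00}\le1$.

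We have $A_{jj}\ge1$, and $A-B$ has rank at most $n$ and norm at most $L$. Thus $\bE\tr(A-I)\le Ln$. Also, $(A-I)^2\preceq L(A+g-2I)$ and $(B-I)^2\preceq L(B+G-2I)$. Taking traces and using symmetry, we find
\begin{equation}\label{moments}
\bE(A_{00}-1)\le C\theta,\qquad \bE|A_{01}|^2+\bE|B_{01}|^2\le C\theta/m.
\end{equation}

\medskip\noindent{\bf Step 2: weights.}
For $\sigma\ge0$, let $t$ solve $t/\psi(t)=\sigma$, and put $\omega(\sigma):=\psi(t)$. Thus $t=\sigma\omega(\sigma)$. Writing $\beta:=-t\psi'(t)/\psi(t)\ge0$, we have $d\ln\omega/d\ln\sigma=-\beta/(1+\beta)$. On the set of $n\times n$ matrices $M\succeq\eta I$, consider the map
\begin{equation}\label{map}
M\mapsto\eta I+\sum_{j=0}^m\omega(rv_jM^{-1}v_j^*)\,v_j^*v_j,\qquad v_j:=v(x_j).
\end{equation}
All arguments of $\omega$ lie in $[0,C]$. There $1/C\le\omega\le1$ and $|d\ln\omega/d\ln\sigma|\le1-1/C$. Hence (\ref{map}) is a contraction with ratio $1-1/C$ for the complete metric
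$$
d(M,M'):=\min\{a\ge0:e^{-a}M\preceq M'\preceq e^aM\}.
$$
This is the argument used for Lewis weights in \cite{CP}. Denote the fixed point by $M_\cY$, and define $M_\cX$ and $M_{\cX'}$ likewise. Deleting one summand moves the value of (\ref{map}) by at most $C\theta$ in this metric. Therefore
\begin{equation}\label{stable}
d(M_\cY,M_\cX)+d(M_\cX,M_{\cX'})\le C\theta.
\end{equation}

Let $\mathbf v$ be the matrix with rows $v_0,\dots,v_m$. Put
$$
P:=\mathbf vM_\cY^{-1}\mathbf v^*,\quad \omega_j:=\omega(rP_{jj}),\quad t_j:=r\omega_jP_{jj},\quad W:=\diag(\omega_j),\quad H:=WPW.
$$
Then $\omega_j=\psi(t_j)$, $t_j\le C$ and $rH_{jj}=\omega_jt_j$. From $M_\cY=\eta I+\mathbf v^*W\mathbf v$ we get
\begin{equation}\label{leverage}
\sum_jt_j\le rn,\qquad 0\preceq H\preceq W\preceq I,\qquad \mathbf v^*(W-H)\mathbf v\preceq\eta I.
\end{equation}
Finally, put $a(\sigma,y):=\min\{\omega(\sigma),(\sigma e^y)^{-1/2}\}$, $a_j:=a(rP_{jj},y_j)$ and
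$$
\kappa_j:=a_j/\omega_j=\min\{1,(\omega_jt_je^{y_j})^{-1/2}\},\qquad D:=\diag(\kappa_j).
$$

\medskip\noindent{\bf Step 3: a trace inequality.}
The matrices $W-H$ and $B+G-2I$ are positive semidefinite, so the trace of their product is nonnegative. Using $G=g+\mathbf v\mathbf v^*$, $g_{jj}=1$, $\tr(HB)\ge0$ and (\ref{leverage}), we deduce
$$
\sum_j\omega_j(1-B_{jj})\le2\tr H-\tr(Hg)+\eta n.
$$
Since $g-2D+DAD=(g-D)A(g-D)\succeq0$, the right side is at most
$$
\sum_j(2-2\kappa_j)H_{jj}+\tr(ADHD)+\eta n.
$$
Multiply by $r/(m+1)$ and take expectations. We may replace $r(1-B_{00})$ by $y_0$, because they differ by at most $Ly_0^2/r$. By (\ref{moments}), we may also replace $A_{00}$ by $1$. The result is
\begin{equation}\label{trace}
\bE\bigl[\omega_0y_0-\omega_0t_0(1+(1-\kappa_0)^2)\bigr]\le Q+\eta\lambda+o(1),
\qquad Q:=rm\re\bE[A_{01}a_0a_1P_{10}].
\end{equation}
The next three steps show that
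\begin{equation}\label{Qbound}
Q\le q-\bE\min\{e^{-y_0},r^2\}+o(1).
\end{equation}

\medskip\noindent{\bf Step 4: leaving two points out.}
Define two kernels that depend only on $\cX'$ by
\begin{align*}
U'(x,x')&:=U(x,x')-U(x,\cX')g[\cX']^{-1}U(\cX',x'),\\
\Phi(x,x')&:=a'(x)a'(x')\,v(x)M_{\cX'}^{-1}v(x')^*,
\end{align*}
where $a'(x):=a(rv(x)M_{\cX'}^{-1}v(x)^*,\ln b(\cX',x))$. Both are positive semidefinite, the first because $g[\cX']\succeq U[\cX']$. They satisfy
\begin{equation}\label{diagonal}
|U'|\le1,\qquad r\Phi(x,x)\le\min\{C,1/b(\cX',x)\}.
\end{equation}
We claim that
\begin{equation}\label{replace}
Q=-rm\re\bE[U'(x_0,x_1)\Phi(x_1,x_0)]+o(1).
\end{equation}

The Schur complement $S$ of $g[\cX']$ in $g[\cY]$ has off-diagonal entry $U'(x_0,x_1)$. Its inverse is the leading $2\times2$ block of $A$. Hence $U'(x_0,x_1)=-A_{01}\det S$ with $1/(A_{00}A_{11})\le\det S\le1$, and so
$$
|U'(x_0,x_1)|\le|A_{01}|,\qquad |A_{01}+U'(x_0,x_1)|\le|A_{01}|(A_{00}+A_{11}-2).
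$$
By (\ref{leverage}), $P\preceq CI$. Thus $\sum_j|P_{j0}|^2\le CP_{00}\le C\theta$ and $\sum_j|A_{0j}P_{j0}|\le C\sqrt\theta$. Symmetry and (\ref{moments}) give
\begin{equation}\label{error1}
\bE|P_{10}|^2\le C\theta/m,\qquad \bE\bigl[|A_{01}+U'(x_0,x_1)|\,|P_{10}|\bigr]\le C\theta^{3/2}/m.
\end{equation}

Next, introduce the ratio
$$
J:=\frac{b(\cX',x_0)}{b(\cX,x_0)}=\Bigl(1+\frac{|B_{01}|^2}{B_{00}B_{11}-|B_{01}|^2}\Bigr)^r,
$$
which is symmetric in $x_0$ and $x_1$. The reciprocal of the last denominator is the determinant of a Schur complement of $G[\cY]$, and is at most $4$. Hence $0\le\ln J\le4r|B_{01}|^2$. Now $a\le1$, and $\ln a$ is $1$-Lipschitz in each of $\ln\sigma$ and $y$. By (\ref{stable}),
$$
|a_i-a'(x_i)|\le C\theta+C\min\{1,r|B_{01}|^2\},\qquad i=0,1.
$$
Together with $|P_{10}|\le C\theta$, (\ref{moments}) and (\ref{error1}), this yields
$$
\bE\bigl[|a_0a_1-a'(x_0)a'(x_1)|^2|P_{10}|^2\bigr]\le C\theta^2/m.
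$$

It remains to pass from $M_\cY$ to $M_{\cX'}$ in $P_{10}=v_1M_\cY^{-1}v_0^*$. Since $\mathbf v^*\mathbf v\preceq CM_\cY$, (\ref{stable}) implies
$$
\sum_{j=1}^m|v_j(M_\cY^{-1}-M_\cX^{-1})v_0^*|^2\le C\theta^3.
$$
By symmetry, the term $j=1$ has mean at most $C\theta^3/m$. The row $w:=v_1(M_\cX^{-1}-M_{\cX'}^{-1})$ depends only on $\cX$, and $\|w\|^2\le C\theta^3$. Since $qb\le C$, (\ref{change}) and the last condition in (\ref{regular}) give $\bE|wv_0^*|^2\le C\theta^3/m$. Altogether,
\begin{equation}\label{error2}
\bE|a_0a_1P_{10}-\Phi(x_1,x_0)|^2\le C\theta^2/m.
\end{equation}
By (\ref{moments}), (\ref{error1}), (\ref{error2}) and the Cauchy-Schwarz inequality, the error in (\ref{replace}) is at most $Cr\theta^{3/2}=o(1)$.

\medskip\noindent{\bf Step 5: positive definiteness.}
Observe that
$$
J(\det G[\cY])^r=(\det G[\cX'])^r\,b(\cX',x_0)\,b(\cX',x_1).
$$
For fixed $\cX'$, the kernel $b(\cX',x)b(\cX',x')U'(x,x')\Phi(x',x)$ is bounded, and it is positive semidefinite by the Schur product theorem. Its integral against $\mu\otimes\mu$ is therefore nonnegative. Consequently $\bE[JU'(x_0,x_1)\Phi(x_1,x_0)]\ge0$. We add $rm$ times this quantity to (\ref{replace}). Using $J\ge1$, symmetry and $2|\Phi(x_1,x_0)|\le\Phi(x_0,x_0)+\Phi(x_1,x_1)$, we obtain
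$$
Q\le rm\,\bE\bigl[(J-1)|U'(x_0,x_1)|\Phi(x_0,x_0)\bigr]+o(1).
$$
Let $\cX^j$ be $\cX$ without $x_j$, and let $U^j$ be the kernel $U'$ formed with $\cX^j$ in place of $\cX'$. Abbreviate $b:=b(\cX,x)$ and $b_j:=b(\cX^j,x)$. By (\ref{change}), (\ref{diagonal}) and symmetry,
\begin{equation}\label{Sigma}
Q\le q\iint\Sigma\,d\mu(x)\,d\bP_m(\cX)+o(1),\qquad
\Sigma:=\sum_{j=1}^m(b_j-b)\,|U^j(x,x_j)|\min\{C,1/b_j\}.
\end{equation}

\medskip\noindent{\bf Step 6: at most one term of $\Sigma$ matters.}
We claim that, uniformly in $\cX$ and $x$,
\begin{equation}\label{one}
\Sigma+\min\{1,r^2b\}\le1+o(1).
\end{equation}
In view of (\ref{change}) and (\ref{Sigma}), this proves (\ref{Qbound}).

Write $s:=s(\cX,x)$, $s_j:=s(\cX^j,x)$ and $c:=1+\|v(x)\|^2$, so that $s\le s_j\le c$. Let $\gamma$ be the column with entries $(U+h)(x_j,x)$, and put $\ell:=G[\cX]^{-1}\gamma$. The block inversion formula gives $c-s=\gamma^*\ell$ and $s_j-s=|\ell_j|^2/(G[\cX]^{-1})_{jj}$. By (\ref{order}),
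$$
\sum_j(s_j-s)\le2\|\ell\|^2\le2L(c-s).
$$
Convexity of the $r$-th power on $[s,c]$ now shows that $\sum_j(b_j-b)\le2Lc^r\le C$. It also shows that the indices with $s_j\le c-\sqrt\theta$ contribute at most $Cr(c-\sqrt\theta)^{r-1}=o(1)$ to $\Sigma$.

\smallskip
{\it Case 1: $|\gamma_i|^2>2\sqrt\theta$ for some $i$.} Then $s$ and all $s_j$ with $j\ne i$ are at most $c-|\gamma_i|^2/2<c-\sqrt\theta$. Hence $r^2b=o(1)$, and the terms of $\Sigma$ with $j\ne i$ sum to $o(1)$. The $i$-th term is at most $1$.

\smallskip
{\it Case 2: $|\gamma_j|^2\le2\sqrt\theta$ for all $j$.} Consider an index with $s_j>c-\sqrt\theta$, and let $g,G$ be the matrices of $\cX^j$. We have $|U(x,x_j)|\le|\gamma_j|+L\theta$ and $\|g^{-1/2}U(\cX^j,x_j)\|\le1$. Writing $U=(U+h)-h$ and using (\ref{order}), we also get
$$
\|g^{-1/2}U(\cX^j,x)\|\le C\|G^{-1/2}U(\cX^j,x)\|\le C\bigl(\sqrt{c-s_j}+\|v(x)\|\bigr)\le C\theta^{1/4}.
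$$
Thus $|U^j(x,x_j)|\le C\theta^{1/4}$ for all such indices, and $\Sigma=o(1)$. This proves (\ref{one}).

\medskip\noindent{\bf Step 7: a scalar inequality.}
Combining (\ref{trace}) and (\ref{Qbound}), and dropping the index $0$, we have
\begin{equation}\label{final}
q\ge\bE\bigl[\min\{e^{-y},r^2\}+\omega y-\omega t(1+(1-\kappa)^2)\bigr]-\eta\lambda-o(1).
\end{equation}
We check that the expression in brackets is at least $\omega=\psi(t)$. If $e^{-y}>r^2$, it is at least $r^2-r\ln L-C\ge1$. Otherwise, put $\xi:=(e^{-y}/\omega)^{1/2}$, so that $t(1-\kappa)^2=(\sqrt t-\xi)_+^2$. The expression then equals $\omega(1+\delta(t))$, where
$$
\delta(t):=\xi^2-1-2\ln\xi-\ln\psi(t)-t-(\sqrt t-\xi)_+^2.
$$
For $t\ge1$, replacing $(\sqrt t-\xi)_+^2$ by $(\sqrt t-\xi)^2$ gives
$$
\delta(t)\ge2\bigl(\xi\sqrt t-1-\ln(\xi\sqrt t)\bigr)\ge0.
$$
For $t\le1$ and the same $\xi$, we have $\delta(t)\ge\delta(1)\ge0$.

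Finally, $\bE t_0\le r\theta$ by (\ref{leverage}), and $\psi$ is convex and decreasing. Jensen's inequality in (\ref{final}) gives $\liminf q\ge\psi(\lambda)-\eta\lambda$. Since $\eta$ was arbitrary, the lemma follows.\hfill$\Box$

\end{document}
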